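# Minimax estimation in deconvolution with weighted noise: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely differentiable solution of a convolution equation is estimated in the noise $\epsilon h\zeta$, where $\zeta$ is a stationary Gaussian process and $h\in L_2$. The main theorem of Ermakov's 2004 preprint asserts that three linear filters are asymptotically minimax. We show that it is false in the generality stated there, and we give a short proof under two additional assumptions. The first is a derivative condition, imposed only for supersmooth kernels. The second, imposed only when the smoothness exponent of the solution is at least one, is a lower bound on $h$ together with an inequality between the exponents. Counterexamples show that neither assumption can be omitted.

*Key words:* deconvolution, minimax estimation, Gaussian prior, uncertainty principle.

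## 1 Introduction and main results

### 1.1 Introduction

We wish to recover $x$ from the observation
$$y(t)=(a*x)(t)+\epsilon h(t)\zeta(t),\qquad t\in\mathbb R .$$
The kernel $a$ and the weight $h\in L_2$ are known, and $\zeta$ is a centered stationary Gaussian process of finite variance.

Exact minimax asymptotics on ellipsoids go back to Pinsker [10]; analytic signals in white noise were studied in [6]. Ermakov considered the weighted model for solutions of finite smoothness in [3] and for infinitely differentiable solutions in [4]. Our subject is Theorem 1 of [4]. All statements about [4] refer to the preprint; we have not compared it with the journal version.

That theorem cannot be proved as stated. The weight $h$ correlates the noise at different frequencies. Observations above the cut-off frequency, where the signal is negligible, can therefore be used to cancel noise below it. The proof in [4] loses this effect at its inequality (2.7), which replaces the noise covariance by its compression to a frequency band. A positive operator need not dominate its compression. Theorem 2 below gives explicit counterexamples.

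Theorem 1 below proves all the conclusions of Ermakov's theorem under two further assumptions. Gaussian priors for such lower bounds are due to Pinsker [10]; see [7, Lemma 2.1] for a non-diagonal version. The idea that the prior should overwhelm the noise below the cut-off is taken from [4]. The simplification is to use as the prior *an amplified copy of an independent summand of the noise*. The posterior mean is then a scalar multiple of the data. This removes the discretization, the operator inversions and the trace estimates of [4], as well as the lemma on conditioned priors whose proof is omitted there. One computation gives the upper bound for all three filters.

Capital letters denote Fourier transforms, $Z(\omega)=\hat z(\omega)=\int e^{2\pi i\omega t}z(t)\,dt$, and $\|\cdot\|$ is the $L_2$-norm. The spectral density of $\zeta$ is $R$, so $\int R<\infty$. As a standing convention, $A$, $R$ and the function $B$ below are even, positive and continuous; this includes assumption A0 of [4]. We say that $f$ has *index* $\sigma$ if $f(\omega)>0$ for large $\omega$ and $f(c\omega)/f(\omega)\to c^\sigma$ as $\omega\to\infty$, for every $c>0$.

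The assumptions of [4] on the kernel and the noise are as follows.

**A1.** $\int A^{-2}R=\infty$.

**A2.** $A$ has a nonpositive index.

**A3.** $A$ is Lipschitz.

**A4.** $\ln(1/A)$ has index $\gamma>0$.

**R.** $R$ has index $-\alpha<0$. (Since $R$ is integrable, $\alpha\ge1$.)

### 1.2 Main results. Minimax estimation

Put
$$\|x\|_B^2=\int B^2|X|^2,\qquad \rho_\epsilon(x^*)=\sup_{\|x\|_B<1}E\|x^*-x\|^2,\qquad \rho_\epsilon=\inf_{x^*}\rho_\epsilon(x^*),$$
where the infimum is over all estimators.

**B1.** $\ln B$ has index $\beta>0$.

**H1.** $h>0$, and $H$ is even and belongs to $L_1\cap L_2$.

**H2.** $H^2(\omega)=o(R(\omega)\omega^{-1-\delta_0})$ for some $\delta_0>0$.

**H3.** $\int|th(t)|\,dt<\infty$.

We write **(E)** for the hypotheses of [4, Theorem 1]. They are A3, R, B1, H1–H3 and one of the following:

- A1 and A2 (the *smooth case*, in which we put $\gamma=0$);
- A4 with $\gamma<\beta$ (the *supersmooth case*).

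We add two assumptions.

**D.** In the supersmooth case, $A$ and $B$ are $C^1$ for large $\omega$, and
$$\omega(\ln A)'/\ln A\to\gamma,\qquad \omega(\ln B)'/\ln B\to\beta .$$

**U.** If $\beta\ge1$, there are $c>0$ and $\kappa>1$ such that
$$h(t)\ge c\,e^{-|t|^\kappa},\qquad(\kappa-1)(\beta-1)<1-\gamma .$$

Define
$$\bar\Psi_\epsilon(v)=\epsilon^2\|h\|^2\int_{-v}^{v}A^{-2}R,\qquad \Psi_\epsilon(\mu)=\epsilon^2\|h\|^2\int A^{-2}R\,(1-\mu B)_+ .$$
Let $\theta=\sup\{v>0:\bar\Psi_\epsilon(v)\le B^{-2}(v)\}$, which is $\omega_{1\epsilon}$ in [4]. Choose $\omega_\epsilon>\theta$ so that, as $\epsilon\to0$,
$$\omega_\epsilon\sim\theta,\qquad A(\omega_\epsilon)\sim A(\theta),\qquad B(\theta)=o\Big(\inf_{\omega\ge\omega_\epsilon}B(\omega)\Big).\tag{1.1}$$
Put $\mu_\epsilon=1/B(\omega_\epsilon)$. In [4] the infimum is written as $B(\omega_\epsilon)$, which is the same for increasing $B$, and the definition of $\mu_\epsilon$ is misprinted as its reciprocal.

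The projection, Pinsker and Tikhonov estimators $x_{\omega_\epsilon},x_{\mu_\epsilon},x_{\alpha_\epsilon}$ have Fourier transforms $\lambda Y/A$, where respectively
$$\lambda=\mathbf 1\{|\omega|<\omega_\epsilon\},\qquad \lambda=(1-\mu_\epsilon B)_+,\qquad \lambda=\frac{A^2}{A^2+\alpha_\epsilon M}.$$
Here $\alpha_\epsilon=A^2(\omega_\epsilon)/M(\omega_\epsilon)$, and $M$ satisfies the following.

**M1.** $M$ is even, nonnegative and increasing on $[0,\infty)$.

**M2.** $M/(BA^2)$ is nondecreasing on $[0,\infty)$.

**Theorem 1.** *Assume* (E), D *and* U. *Then* (1.1) *can be satisfied, and for every such choice of $\omega_\epsilon$,*
$$\rho_\epsilon\sim\rho_\epsilon(x_{\omega_\epsilon})\sim\rho_\epsilon(x_{\mu_\epsilon})\sim\Psi_\epsilon(\mu_\epsilon)\sim\bar\Psi_\epsilon(\omega_\epsilon).$$
*Under* M1 *and* M2, *also $\rho_\epsilon(x_{\alpha_\epsilon})\sim\rho_\epsilon$.*

**Remark 1.** In the smooth case with $\beta<1$, both added assumptions are void. If $\gamma<1$, then U holds for every $\beta$ whenever $h$ decays at most exponentially. The proof does not use A3 or H3.

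### 1.3 Main results. Counterexamples

**Theorem 2.** *Assume* (E) *and* (1.1). *Let $A$ be nonincreasing and $B$ nondecreasing on $[0,\infty)$.*

(i) *If $\liminf_{\epsilon\to0}\bar\Psi_\epsilon(\omega_\epsilon-d)/\bar\Psi_\epsilon(\omega_\epsilon)<1$ for every $d>0$, then $\liminf_{\epsilon\to0}\rho_\epsilon/\bar\Psi_\epsilon(\omega_\epsilon)<1$.*

(ii) *Let $R=(1+\omega^2)^{-1}$, $B=e^{|\omega|^\beta}$ and $h=e^{-|t|^\kappa}$, with $\beta,\kappa>1$. Let either $A=(1+\omega^2)^{-1}$ and $\gamma=0$, or $A=\exp\{-(1+\omega^2)^{\gamma/2}\}$ with $0<\gamma<1$. If $(\kappa-1)(\beta-1)>1-\gamma$, then $\rho_\epsilon=o(\bar\Psi_\epsilon(\omega_\epsilon))$.*

*In both cases the projection estimator is not asymptotically minimax.*

**Example 1.** The data in (ii) satisfy (E) and D. Indeed, $h'$ has bounded variation, so $H=O(\omega^{-2})$, and the other conditions are immediate. The choice $\omega_\epsilon=\theta+\theta^{1-(\beta+\gamma)/2}$ satisfies (1.1).

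In particular, let $A=R=(1+\omega^2)^{-1}$, $h=e^{-t^2}$ and $B=e^{|\omega|^\beta}$. Then [4] asserts
$$\rho_\epsilon\sim\tfrac23\|h\|^2\epsilon^2|\ln\epsilon|^{3/\beta}\quad\text{for all }\beta>0.$$
This is true for $\beta<2$ and false for $\beta>2$.

**Example 2.** Let $A=e^{-|\omega|^\gamma}$ and $B=e^{|\omega|^\beta}$ with $1\le\gamma<\beta$, and take $\omega_\epsilon$ as in Example 1. For large $\omega$ we have $(A^{-2}R)(\omega-d)\le e^{-d}(A^{-2}R)(\omega)$. So (i) applies, and the conclusion of [4] fails for *every* admissible $h$ and $R$.

**Example 3.** Assumption D cannot be omitted even when U is void. Let $0<\gamma<\beta<1$, $A=e^{-f}$ and $B=\exp f^{\beta/\gamma}$, where
$$f(\omega)=(1+\omega^2)^{\gamma/2}+\sum_{k\ge1}2^{k\gamma/2}\min\{1,(|\omega|-2^k)_+\}\sim|\omega|^\gamma .$$
Then (E) holds for any admissible $h$ and $R$. The equation $f(\omega_\epsilon)=f(\theta)+f(\theta)^{(1-\beta/\gamma)/2}$ gives (1.1). Along the values of $\epsilon$ with $\omega_\epsilon=2^k+1$, the ratio in (i) is at most $C_d\exp(-d2^{k\gamma/2})/R(2^k)\to0$ for $d\le1$. So (i) applies.

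**Remark 2.** The exponents in U are thus sharp apart from the case of equality, which we leave open. We do not claim that D and U are necessary for each individual model. For $\gamma=0$ the boundary is $1/\kappa+1/\beta=1$, as in Morgan's uncertainty principle [8]; see [9] for recent results on that principle.

## 2 Proofs of theorems

### 2.1 Auxiliary estimates

We use the uniform convergence theorem [1, §1.5]. If a continuous $f$ has index $\sigma$, then $f(v)=v^{\sigma+o(1)}$, and $f(cv)/f(v)\to c^\sigma$ locally uniformly in $c>0$. The convergence is also uniform on $(0,1]$ if $\sigma>0$, and on $[1,\infty)$ if $\sigma<0$.

Put $w=R/A^2$, $W(v)=\int_{-v}^vw$ and $\bar\Psi=\bar\Psi_\epsilon(\theta)$. Then $\theta\to\infty$, $W(\theta)\to\infty$ and
$$\bar\Psi=\epsilon^2\|h\|^2W(\theta)=B^{-2}(\theta).\tag{2.1}$$

For $f\in L_2$ we have $E|\widehat{f\zeta}(\omega)|^2=(|F|^2*R)(\omega)$, a bounded function of $\omega$. If $|F(u)|^2=O(R(u)/|u|)$ at infinity, then
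$$(|F|^2*R)(\omega)\sim\|f\|^2R(\omega),\qquad|\omega|\to\infty.\tag{2.2}$$
Indeed, consider $\int|F(u)|^2R(\omega-u)R^{-1}(\omega)\,du$. The part $|u|\le|\omega|/2$ tends to $\|f\|^2$ by dominated convergence, and the rest is $O(|\omega|^{-1}\int R)$. By H2, (2.2) applies to $f=h$.

From here until Section 2.4 we assume D and U, so that $\gamma<1$. Put $\ell=\theta$ in the smooth case and $\ell=\theta/|\ln A(\theta)|$ in the supersmooth case. Then $\ell=\theta^{1-\gamma+o(1)}\to\infty$.

In the supersmooth case, D gives $(\ln A)'(\omega)\sim-\gamma/\ell$ for $\omega\sim\theta$. Hence in both cases (1.1) implies $\omega_\epsilon=\theta+o(\ell)$, and $w(\omega)\asymp w(\theta)$ for $|\omega-\theta|\le\ell/2$. It follows that
$$\ell\,w(\theta)\le CW(\theta),\qquad|W(\theta\pm\delta\ell)-W(\theta)|\le C\delta W(\theta)\quad(0<\delta\le\tfrac12),\tag{2.3}$$
with $C$ independent of $\delta$. In particular $\bar\Psi_\epsilon(\omega_\epsilon)\sim\bar\Psi$.

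Now fix $\delta>0$. Uniformly in $0\le\omega\le2\theta$ and $v=\omega+u$ with $u\ge\delta\ell$,
$$u\ge v^{1-\gamma-o(1)},\qquad\ln\frac{B(v)}{B(\omega)}=u\,v^{\beta-1+o(1)},\qquad\Big|\ln\frac{A(v)}{A(\omega)}\Big|\le u\,v^{\gamma-1+o(1)}.\tag{2.4}$$
For the first relation, note that either $v\le4\theta$ or $u\ge v/2$. If $\omega/v$ is bounded away from 1, as it always is in the smooth case, then $u\asymp v$ and the other two follow from uniform convergence. In the supersmooth case with $\omega>v/2$, they follow from D and the mean value theorem.

By (2.4), $\ln(B(v)/B(\omega))\ge v^{\beta-\gamma-o(1)}\to\infty$. So $\omega_\epsilon=\theta+\delta\ell$ satisfies (1.1) if $\delta\to0$ slowly enough.

### 2.2 Proof of lower bound in Theorem 1

The statistical argument is contained in the first lemma.

**Lemma 1.** *Let $\xi$ be a centered Gaussian element of $L_2$ such that*
$$E\langle a*\xi,f\rangle^2\le E\langle\epsilon h\zeta,f\rangle^2\quad\text{for all real }f\in L_2.\tag{2.5}$$
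*If $b^2=E\|\xi\|_B^2$ and $0<b<1/9$, then $\rho_\epsilon\ge(1-9b)E\|\xi\|^2$.*

**Proof.** By (2.5), the noise has the law of $a*\xi+\eta$, with $\eta$ Gaussian and independent of $\xi$. Let $\xi'$ be a copy of $\xi$ independent of both, and take the prior $x=\xi'/\sqrt b$. Write $x=\bar x+z$, where
$$\bar x=\frac{x+\xi}{1+b},\qquad z=\frac{\sqrt b\,\xi'-\xi}{1+b}.$$
These two Gaussian elements are uncorrelated, and $y=(1+b)\,a*\bar x+\eta$. So $z$ is independent of $(\bar x,y)$. Moreover,
$$E\|z\|^2=\frac{E\|\xi\|^2}{1+b},\qquad E\|z\|_B^2\le b^2,\qquad E\|\bar x\|_B^2\le b.$$

On the intersection of the events $\Omega_1=\{\|\bar x\|_B<\frac12\}$ and $\Omega_2=\{\|z\|_B<\frac12\}$ we have $\|x\|_B<1$. Hence every estimator satisfies
$$\rho_\epsilon(x^*)\ge E\big[\|(x^*-\bar x)-z\|^2;\ \Omega_1\cap\Omega_2\big]\ge P(\Omega_1)\,E[\|z\|^2;\Omega_2].$$
The cross term vanishes because $z$ is symmetric and independent of $(x^*,\bar x)$.

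Markov's inequality gives $P(\Omega_1^c)\le4b$ and $P(\Omega_2^c)\le4b^2$. The Gaussian bound $E\|z\|^4\le3(E\|z\|^2)^2$ and the Cauchy–Schwarz inequality then give $E[\|z\|^2;\Omega_2^c]\le4bE\|z\|^2$. Finally, $(1-4b)^2/(1+b)\ge1-9b$. ∎

We shall take $a*\xi=\epsilon h_0\zeta_0$, where $h_0$ is a smooth substitute for $h$ and $\zeta_0$ is a band-limited part of $\zeta$. Condition (2.5) will come from a commutator estimate of standard type.

**Lemma 2.** *Let $\sup|g|<1$ and $\int|G|^2/R<\infty$. Then there is $T$ such that*
$$\int_{|\omega|\ge T}R\,|G*F|^2\le\int R\,|F|^2\qquad\text{for all }F\in L_2.$$

**Proof.** Put $S=\sqrt R$ and $V=SF$. The Cauchy–Schwarz inequality gives $G\in L_1$. We have
$$S(\omega)(G*F)(\omega)=(G*V)(\omega)+\int G(u)\Delta(\omega,u)V(\omega-u)\,du,\qquad\Delta=\frac{S(\omega)}{S(\omega-u)}-1.$$
By Plancherel's theorem, $\|G*V\|\le\sup|g|\,\|V\|$. It suffices to make the norm of the last term on $|\omega|\ge T$ an arbitrarily small multiple of $\|V\|$.

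Since $|\omega-u|\le2\max(|\omega|,|u|)$, assumption R gives $|\Delta|\le C+CS(\omega)/S(u)$. By the Young and Cauchy–Schwarz inequalities, the part $|u|>L$ has norm at most
$$C\Big(\int_{|u|>L}|G|+\|S\|\Big(\int_{|u|>L}|G|^2/R\Big)^{1/2}\Big)\|V\|.$$
The factor is small for large $L$. With $L$ fixed, $\Delta\to0$ uniformly in $|u|\le L$ as $|\omega|\to\infty$. So the remaining part is small for large $T$. ∎

Put $q_0=\beta$ if $\beta<1$, and $q_0=1+(\beta-1)/(1-\gamma)$ if $\beta\ge1$.

**Lemma 3.** *There is $q>q_0$ with the following property. For every $\delta\in(0,1)$ there is a real function $h_0$ such that $g=h_0/h$ satisfies the hypotheses of Lemma 2 and*
$$\|h_0\|\ge(1-\delta)\|h\|,\qquad|H_0(u)|\le Ce^{-c|u|^q}\quad\text{for some }C,c>0.$$

**Proof.** By [5, Ch. IV, §8], there is a smooth function $\phi\ne0$ with $|\Phi(u)|\le Ce^{-c|u|^q}$ and the following additional property:

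- if $0<q<1$, then $\phi$ has compact support;
- if $q>1$, then $|\phi^{(k)}(t)|\le C_ke^{-c|t|^p}$ for all $k$, where $p=q/(q-1)$.

If $\beta<1$, take $q\in(\beta,1)$. If $\beta\ge1$, then U says that $(\kappa-1)(q_0-1)<1$, so we can take $q>q_0$ with $p>\kappa$.

The span $\mathcal L$ of the functions $\phi(t-t_0)e^{2\pi i\omega_0t}$ inherits these properties, and $\mathcal L/h$ is dense in $C_0(\mathbb R)$. Indeed, if a finite measure $\nu$ annihilates $\mathcal L/h$, then each finite measure $\phi(t-t_0)h^{-1}(t)\,\nu(dt)$ has zero Fourier transform, whence $\nu=0$.

Approximate in this way a continuous compactly supported function with values in $[0,1-\delta/2]$ that equals $1-\delta/2$ on a long interval. Taking real parts, we obtain $h_0$ with all the required properties except possibly $\int|G|^2/R<\infty$.

To check this, fix $s$ with $\alpha<2s<\alpha+\delta_0$, and put $\|f\|_s^2=\int(1+\omega^2)^s|F|^2$. Then $s>1/2$, and $\|h\|_s<\infty$ by H2. Since $1/R\le C(1+\omega^2)^s$, it suffices to prove $\|g\|_s<\infty$. We use two textbook inequalities [11, Ch. 4 and 5]:
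$$\|f_1f_2\|_s\le C\|f_1\|_s\|f_2\|_s,\qquad\|\Gamma(f)\|_s\le C(1+\|f\|_s)^N.$$
In the second, $f$ is real, $\Gamma$ is smooth with bounded derivatives, $\Gamma(0)=0$, and $C,N$ depend only on $\Gamma$ and $s$.

Choose such a $\Gamma$ with $\Gamma(v)=1/v$ for $v\ge1$. Let $\chi_j=\chi_0(\cdot-j)$ be a smooth partition of unity with supports in $[j-1,j+1]$, and let $m_j>0$ be the minimum of $h$ on that interval. Then $\chi_jg=\chi_jh_0\,m_j^{-1}\Gamma(h/m_j)$, so
$$\|g\|_s\le C\sum_j\|\chi_jh_0\|_s(1+m_j^{-1})^{N+1}.$$
The sum is finite if $\beta<1$. If $\beta\ge1$, it converges because $p>\kappa$. ∎

We now prove the lower bound. Fix $0<\delta<1/4$, take $h_0,g,T$ from Lemmas 3 and 2, and put $\tau=\theta-2\delta\ell$. Let $\zeta_0$ be a centered stationary Gaussian process with spectral density $R_0=R\,\mathbf 1\{T\le|\omega|\le\tau\}$. Define $\xi$ by
$$\hat\xi=\epsilon A^{-1}\widehat{h_0\zeta_0},\qquad\text{so that}\qquad E|\hat\xi|^2=\epsilon^2A^{-2}\,(|H_0|^2*R_0).$$
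We check the three quantities in Lemma 1.

*Condition* (2.5). Lemma 2 gives
$$E\langle h_0\zeta_0,f\rangle^2=\int R_0|G*\widehat{hf}|^2\le\int R|\widehat{hf}|^2=E\langle h\zeta,f\rangle^2 .$$

*The energy of $\xi$.* We have
$$E\|\xi\|^2=\epsilon^2\int_{T\le|\omega|\le\tau}w(\omega)\int|H_0(u)|^2\frac{A^2(\omega)}{A^2(\omega+u)}\,du\,d\omega .$$
The ratio tends to 1 as $|\omega|\to\infty$, by A2 or by D with $\gamma<1$. By Fatou's lemma, the inner integral has lower limit at least $\|h_0\|^2$. Since $W(\tau)\to\infty$, (2.3) yields
$$E\|\xi\|^2\ge(1-C\delta-o(1))\bar\Psi,\tag{2.6}$$
with $C$ independent of $\delta$.

*The number $b^2=\int B^2(v)E|\hat\xi(v)|^2dv$.* On $|v|\le\theta-\delta\ell$ we have $B(v)=o(B(\theta))$ uniformly by (2.4), and $|H_0|^2*R_0\le CR$ by (2.2). By (2.1), this range contributes $o(1)$.

Elsewhere $|v|=\tau+u$ with $u>\delta\ell$, and $(|H_0|^2*R_0)(v)\le Ce^{-cu^q}$. By (2.1), (2.3) and (2.4), $\epsilon^2B^2(\tau)A^{-2}(\tau)\le C/R(\tau)\le\theta^C$. Applying (2.4) with $\omega=\tau$ gives
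$$\epsilon^2B^2(v)A^{-2}(v)\le\theta^C\exp\{u|v|^{\beta-1+o(1)}\}\le\exp\{u^{q_0+o(1)}\}.$$
The last step uses $u\le|v|\le u^{1/(1-\gamma)+o(1)}$. Since $q>q_0$ and $\ell\to\infty$, this range also contributes $o(1)$.

Thus $b\to0$; in particular $\xi\in L_2$ almost surely. Lemma 1 and (2.6), with $\delta$ arbitrarily small, give $\rho_\epsilon\ge(1-o(1))\bar\Psi$. ∎

### 2.3 Proof of Theorem 1. Upper bound

Each of the three filters satisfies $0\le\lambda\le1$ and
$$1-\lambda\le\mu_\epsilon B\quad(|\omega|<\omega_\epsilon),\qquad\lambda\le(\mu_\epsilon B)^{-1}\quad(|\omega|\ge\omega_\epsilon).\tag{2.7}$$
This is clear for the first two. The third is $1/(1+k)$ with $k=\alpha_\epsilon M/A^2$. By M2, $k/B$ is nondecreasing on $[0,\infty)$, and it equals $\mu_\epsilon$ at $\omega_\epsilon$. This gives (2.7).

By (2.7), (1.1) and (2.1), the squared bias is at most
$$\sup(1-\lambda)^2B^{-2}\le\sup_{\omega\ge\omega_\epsilon}B^{-2}(\omega)=o(\bar\Psi).$$
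By (2.2) and $\epsilon^2=o(\bar\Psi)$, the variance is at most $(1+o(1))\epsilon^2\|h\|^2\int\lambda^2w+o(\bar\Psi)$.

Fix $0<\delta<1/4$. For $v\ge\omega_\epsilon+\delta\ell$, (2.7) and (2.4) give
$$\lambda^2(v)w(v)\le Cw(\omega_\epsilon)\exp\{-v^{\beta-\gamma-o(1)}\}.$$
Hence, by (2.3),
$$\int\lambda^2w\le W(\omega_\epsilon+\delta\ell)+o(w(\theta))\le(1+C\delta+o(1))W(\theta).$$
So all three risks are at most $(1+o(1))\bar\Psi$.

Finally, by (2.4), the function $(1-\mu_\epsilon B)_+$ tends to 1 uniformly on $|\omega|\le\theta-\delta\ell$ and vanishes for $|\omega|\ge\omega_\epsilon+\delta\ell$. Thus (2.3) gives $\Psi_\epsilon(\mu_\epsilon)\sim\bar\Psi$. Theorem 1 is proved. ∎

### 2.4 Proof of Theorem 2

Relations (2.1) and (2.2) do not use D or U. Write $\Psi^*=\bar\Psi_\epsilon(\omega_\epsilon)$. By (2.2), the variance of the projection estimator is asymptotic to $\Psi^*$, so the last assertion of the theorem follows from (i) and (ii). By (1.1) and (2.1), $B^{-2}(\omega_\epsilon)=o(\Psi^*)$.

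Take a real polynomial $P(z)=\sum_{j\ge n}c_jz^j$ and a step $d>0$. Put $L=nd/2$ and $J=[(\omega_\epsilon-L)_+,\omega_\epsilon]$. Modify the projection estimator on $J$ by replacing $Y(\omega)$ with
$$Y(\omega)-\sum_jc_jY(\omega+jd),$$
and use the complex conjugate on $-J$.

On $J$ the noise $h\zeta$ is thereby replaced with $mh\zeta$, where $m(t)=1-P(e^{2\pi idt})$. All the shifted frequencies are at least $\omega_\epsilon+L$, and $A(\omega+jd)\le A(\omega)$. Hence
$$\rho_\epsilon\le\Big(\frac1{B(\omega_\epsilon)}+\frac{2\sum|c_j|}{B(\omega_\epsilon+L)}\Big)^2+\bar\Psi_\epsilon\big((\omega_\epsilon-L)_+\big)+2\epsilon^2\int_JA^{-2}\big(|\widehat{mh}|^2*R\big)+o(\Psi^*).\tag{2.8}$$

(i) Take $P(z)=z$ and $n=1$. Fix $d$ so small that $\|mh\|^2\le\|h\|^2/2$. The first term of (2.8) is $o(\Psi^*)$, and (2.2) applies to $\widehat{mh}=H-H(\cdot+d)$. Therefore
$$\rho_\epsilon\le\tfrac12\Psi^*+\tfrac12\bar\Psi_\epsilon(\omega_\epsilon-d/2)+o(\Psi^*),$$
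which proves (i).

(ii) The hypothesis allows us to choose $\sigma$ with
$$\frac{\kappa(1-\gamma)}{\kappa-1}<\sigma<\kappa(\beta-1).$$
Put $n=\lceil\omega_\epsilon^\sigma\rceil$ and $d=n^{-1/\kappa}/(16\pi)$. We use the polynomial familiar from Daubechies' construction of wavelets [2, §6.1]:
$$P(z)=z^n\sum_{k=0}^{n-1}\binom{n+k-1}{k}(1-z)^k .$$
For $0\le z\le1$ it is the probability that $n$ successes precede $n$ failures in Bernoulli trials. So $1-P(z)=P(1-z)$ identically. The binomial coefficients sum to $\binom{2n-1}{n}\le4^n$. Consequently $\sum|c_j|\le8^n$ and
$$|m(t)|\le4^n|1-e^{2\pi idt}|^n\le2^{-n}(|t|^\kappa/n)^{n/\kappa}\le2^{-n}e^{|t|^\kappa/2}.$$

We show that the three main terms of (2.8) are $o(\Psi^*)$.

1. Since $\sigma<\kappa(\beta-1)$, we have $\ln\big(B(\omega_\epsilon+L)/B(\omega_\epsilon)\big)\ge L\omega_\epsilon^{\beta-1}\gg n$. So the first term is $O(B^{-2}(\omega_\epsilon))$.

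2. The lower bound on $\sigma$ gives $L\ge\omega_\epsilon^{1-\gamma+c}$ for some $c>0$. If $\gamma=0$, the second term vanishes. If $\gamma>0$, then for some $c'>0$,
$$W\big((\omega_\epsilon-L)_+\big)\le CA^{-2}(\omega_\epsilon)\exp\{-\omega_\epsilon^{c'}\},\qquad W(\omega_\epsilon)\ge C^{-1}\omega_\epsilon^{-2}A^{-2}(\omega_\epsilon).$$

3. We have $|\widehat{mh}|^2*R\le\|mh\|^2\le C4^{-n}$, which is $o(R)$ uniformly on $J$.

Thus $\rho_\epsilon=o(\Psi^*)$. ∎
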